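\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}

\title{\textbf{The Worst-Case Cost of Second-Moment Memory in Adam}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam's denominator remembers squared gradients for about
\(M=(1-\beta_2)^{-1}\) steps.  Kim showed that this can force average
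stationarity \(\Omega(M^{-1/2})\) when the stepsize is at most of order
\(M/T\).  We determine the cost of the memory when the constant stepsize is
unrestricted.  For smooth objectives and noise with a bounded \(p\)-th moment,
we find the worst-case rate as a joint function of the memory \(M\), the offset
\(\eps\), and the horizon \(T\).  With finite variance and a small offset, no
constant stepsize gets below order \((M\log M)^{-1/4}\).  With a polynomially
small offset and the best memory length, the rate is
\(\Theta\bigl(T^{-(3p-4)/(4p)}(\log T)^{-(2-p)/(4p)}\bigr)\) for
\(4/3\le p<2\), and it does not tend to zero for \(p<4/3\).
\end{abstract}

\section{Introduction}

A large stochastic gradient has two effects on Adam \cite{kingma}.  It is
clipped, because its square enters the denominator of the same update.  It also
damps the updates that follow, because the square is stored for about
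\(M=(1-\beta_2)^{-1}\) steps.  A longer memory weakens the first effect and
prolongs the second.  We ask what the two effects cost together.

Kim \cite{kim} isolated the damping.  For finite-variance noise, \(\beta_1=0\),
\(M^{3/2}\le T\), and steps of order at most \(M/T\), the main theorem of
\cite{kim} gives average stationarity at least \(\frac12M^{-1/2}\).  The cap on
the steps keeps the iterate inside a corridor of unit height.  That argument
does not say whether a larger stepsize removes the loss, or whether
\(M^{-1/2}\) is its true order.

Our first result, Theorem~\ref{thm:floor}, is a lower bound for every constant
stepsize, every offset \(\eps\ge0\), all \(0\le\beta_1\le\beta_2<1\), and every
moment order \(1<p\le2\).  Clipping drives one coordinate uphill, and the height
gained supports a long corridor in a second, damped coordinate.  The height
gained and the height needed are both proportional to the stepsize, which
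therefore cancels.  At \(p=2\) and with a small offset, the bound is of order
\((M\log M)^{-1/4}\).

Our second result, Theorem~\ref{thm:sharp}, adds one more lower-bound term and
proves a matching upper bound.  For example, let \(1<p<2\), let the momentum
satisfy \(\beta_1\le\theta\beta_2^2\) for a fixed \(\theta<1\), and let
\(2\le M\le T/\log T\) and \(T^{-O(1)}\le\eps\le1\).  The worst-case average
gradient norm under the best constant stepsize is then, up to constant factors,
\[
 \min\left\{1,\;
 M^{\frac{2-p}{4p}}\left(\frac{b}{\sqrt{b+\eps}}+T^{-1/4}\right)\right\},
 \qquad b\asymp(M\log M)^{-\frac{p-1}{p}}.
\]
In the last section we optimize over \(M\) and \(\eps\).  With a small offset,
uniform convergence is possible exactly when \(p\ge4/3\).  With a fixed offset
it is possible exactly when \(p\ge6/5\).  With a tuned offset and \(p<2\), the
optimal rate \(T^{-(p-1)/(3p-2)}\) of \cite{zhang} is attained exactly when
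\(M=O(T^{p/(3p-2)})\).

\paragraph{Related work.}
Reddi et al.\ \cite{reddi} showed that rare large gradients can make Adam drift
in the wrong direction.  Yu et al.\ \cite{yu} posed the finite-\(p\) problem for
AdamW and introduced the corridor mechanism developed in \cite{kim}.  We follow
\cite{kim} in tracking the age of the latest outlier.

The closest work is by Jin et al.\ \cite{jin}.  For the single memory length
\(M=T\) and a denominator floor independent of \(T\), they determine the exact
rate of the average squared gradient norm, with a transition at \(p=6/5\).
Three devices that we use appear in their lower bounds: uphill motion followed
by slow descent, symmetric shocks with probability of order \(1/t\), and
barriers crossed in one jump.  We treat general \(M\) and \(\eps\).  For
\(M\ll T\), outliers arrive and are forgotten many times during a run, and the
time spent forgetting them enters the rate.  At \(M=T\) and \(\eps=1\) we
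recover their powers of \(T\), though not their exact logarithm or their bounds
on the squared norm.  We also find that \(M=T\) is polynomially suboptimal for
\(4/3<p<2\).  Jiang \cite{jiang} obtains the threshold \(6/5\) for AdaGrad-Norm
on fixed problems.

Kim and Fan \cite{kimfan} attain the optimal rate with coordinatewise offsets.
For a shared offset they prove a dimension-uniform lower bound
\(\Omega(T^{-(p-1)/(2p)})\), valid for all predictable schedules.  For constant
parameters with \(\beta_1\le\beta_2\), Corollary~\ref{cor:shared} lowers this
exponent to \((3p-4)/(4p)\) and rules out convergence for \(p<4/3\).  The
exponent \((3p-4)/(4p)\) occurs in Liu's upper bound for AdaGrad
\cite{liu-adagrad}, and the condition \(p>4/3\) also occurs in upper bounds for
Adam-type methods \cite{liu-adam,pang}.  Our upper bound uses the predictable
denominators and the logarithmic potential of \cite{ward,defossez}.  For bounded
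gradients, a term of order \(M^{-1/4}\) is already present in the upper bound
of \cite{defossez}.

\section{Two effects of second-moment memory}

\subsection{Adam and the finite-\texorpdfstring{\(p\)}{p} oracle}

Starting from \(x_1\in\R^d\) and \(m_0=v_0=0\), Adam performs the coordinatewise
updates
\begin{equation}
 m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad
 v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad
 x_{t+1}=x_t-\frac{\eta\,m_t}{\sqrt{v_t}+\eps}.
 \label{eq:adam}
\end{equation}
The parameters \(\eta>0\), \(\eps\ge0\), and \(0\le\beta_1\le\beta_2<1\) are
constant during a run.  There is no bias correction, and \(0/0=0\).

Fix \(1<p\le2\) and \(d\ge2\), put \(p'=p/(p-1)\), and let \(T\ge8\).  An
\emph{instance} consists of a function \(f\) with \(1\)-Lipschitz gradient, a
point \(x_1\) with \(f(x_1)-\inf f\le1\), and an oracle
\begin{equation}
 g_t=h_t+\xi_t,\qquad h_t=\nabla f(x_t),\qquad
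 \E_{t-1}\xi_t=0,\qquad \E_{t-1}\abs{\xi_{t,i}}^p\le1\quad(i\le d).
 \label{eq:oracle}
\end{equation}
Here \(\E_{t-1}\) conditions on the history before call \(t\).  We study
\[
 S_T=\frac1T\sum_{t=1}^T\E\norm{\nabla f(x_t)}_1,
 \qquad
 \cR=\inf_{\eta>0}\ \sup_{\text{instances}}S_T.
\]
Until Section~\ref{sec:periodic}, constants in \(\lesssim\) and \(\asymp\)
depend only on \(p\).

It is convenient to rescale \eqref{eq:adam}.  Set
\[
 M=\frac1{1-\beta_2},\qquad
 \lambda=\eps\sqrt M,\qquad
 \alpha=\eta\sqrt M(1-\beta_1^T),\qquad
 c_k=\frac{(1-\beta_1)\beta_1^k}{1-\beta_1^T}\quad(0\le k<T).
\]
The weights \(c_k\) are nonincreasing and sum to one.  In each coordinate,
\(x_{t+1}=x_t-\alpha u_t\), where
\[
 V_t=\sum_{s\le t}\beta_2^{t-s}g_s^2,\qquad
 A_t=\sqrt{V_t}+\lambda,\qquad
 u_t=\frac1{A_t}\sum_{s\le t}c_{t-s}g_s.
\]
Write \(U_t=g_t/A_t\), so that \(\abs{U_t}\le1\).  Since
\(A_{s+k}\ge\beta_2^{k/2}A_s\ge\beta_1^{k/2}A_s\), we have, for \(A_s>0\),
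\begin{equation}
 \frac{c_k}{A_{s+k}}\le\frac{\widetilde c_k}{A_s},
 \qquad
 \widetilde c_k=\frac{(1-\beta_1)\beta_1^{k/2}}{1-\beta_1^T},
 \qquad
 \sum_{k<T}\widetilde c_k=\frac{1+\sqrt{\beta_1}}{1+\beta_1^{T/2}}\le2.
 \label{eq:impulse}
\end{equation}
Thus one gradient \(g_s\) contributes at most \(2\abs{U_s}\) to
\(\sum_t\abs{u_t}\).  Also \(\abs{u_t}\le2\), and Young's convolution inequality
gives \(\sum_{t\le T}u_t^2\le4\sum_{t\le T}U_t^2\).

\subsection{Scale calculation}

We use the following scales throughout:
\begin{equation}
\begin{gathered}
 n=\min\{M,T\},\qquad
 \tau=n^{1/p}+\lambda,\qquad
 r=\frac{\tau}{1+\lambda},\qquad
 \ell=1+\log r,\qquad
 \gamma=\frac\alpha\tau,\\
 Q=\min\{T,\tau^p\ell\},\qquad
 b=Q^{-1/p'},\qquad
 a=b\sqrt n+\lambda,\\
 \Gamma=\min\{\tau,T^{1/p}\},\qquad
 b_0=\Gamma^{1-p}.
\end{gathered}
\label{eq:scales}
\end{equation}
Informally, outliers that arrive once per memory length hold \(A_t\) near
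\(\tau\).  On a slope \(\mu\), the objective then falls by about
\(\alpha\mu^2/\tau\) per step.  Outliers that arrive once per \(Q\) steps are
clipped and then forgotten.  They can hide a slope \(b\) while \(A_t\) stays
near the smaller value \(a\), so the objective rises by about \(\alpha b^2/a\)
per step.  The two rates agree when \(\mu\) equals the first of the quantities
\begin{equation}
 \boxed{\ \cB=b\sqrt{\frac\tau a},\qquad
 \cV=\left(\frac{\Gamma^{2-p}}T\right)^{1/4}.\ }
 \label{eq:rates}
\end{equation}
The second is the usual stochastic-gradient rate for the variance
\(\Gamma^{2-p}\) of noise clipped at \(\Gamma\).

\begin{lemma}[Scale relations]
\label{lem:scales}
We have \(a\le\tau\), \(a\le2\tau r^{-1/2}\), \(\tau\le4r^3a\), and
\(\cB\gtrsim b_0\ell\).
\end{lemma}

\begin{proof}
Note that \(1\le\ell\le r\le n^{1/p}\) and \(Q\ge n\).  Hence
\(b\sqrt n\le n^{1/p-1/2}\), which gives \(a\le\tau\) and
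\(a/\tau\le n^{-1/2}+r^{-1}\le2r^{-1/2}\).  If \(\lambda\ge1\), then
\(\tau\le2r\lambda\le2ra\).  If \(\lambda<1\), then \(\tau\le2r\) and
\(a\ge b\ge1/(\tau\ell)\), so \(\tau/a\le4r^3\).  Finally,
\(Q\le\Gamma^p\ell\) gives \(b\ge b_0\ell^{-1/2}\), and therefore
\(\cB\gtrsim b_0\ell^{-1/2}r^{1/4}\gtrsim b_0\ell\).
\end{proof}

\begin{theorem}[Directional bounds]
\label{thm:direction}
There are two sequences of independent centered real random variables
\(\xi_t\), with \(\E\abs{\xi_t}^p\le1\) and laws depending only on
\(p,M,\eps,T\), that have the following properties.  In both parts
\(g_t=h_t+\xi_t\), where \(h_t\) is any random sequence obeying the stated
bound.
\begin{enumerate}
\item[(a)] \emph{Damping noise.}  If \(\abs{h_t}\le\mu\le1/2\), then
\[
 \sum_{t=1}^T\E\abs{u_t}\le C_0\frac T\tau(\mu+\cB),\qquad C_0=C_0(p).
\]
\item[(b)] \emph{Climbing noise.}  There is \(b_1\asymp b\) with \(b_1\le b\)
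such that, if \(\abs{h_t}\le b_1\), then with probability at least \(1/2\),
\[
 -\sum_{s\le t}u_s\ge\frac{Tb_1}{512\,a}
 \qquad\text{for every }T/2\le t\le T.
\]
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:direction}}

\begin{proof}[Proof of (a)]
If \(\lambda\ge n^{1/p}\), take \(\xi_t=0\).  Then
\(\abs{u_t}\le\mu/\lambda\le2\mu/\tau\).

Suppose that \(\lambda<n^{1/p}\), so that \(\tau\le2n^{1/p}\).  Put
\(q_t=\min\{1,2/t+2/M\}\).  Let \(\xi_t\) take each of the values
\(\pm q_t^{-1/p}\) with probability \(q_t/2\), and let it be zero otherwise.
Call the nonzero values outliers.  Time \(1\) has an outlier, and every outlier
satisfies \(\abs{g_s}\ge\abs{\xi_s}/2\ge1/2\).

If \(s\) is the last outlier time up to \(t\), set
\(Z_t=q_s^{1/p}\beta_2^{-(t-s)/2}\).  Then \(1/A_t\le2Z_t\).  We claim that
\(\E Z_t\le2q_t^{1/p}\).  This is clear if \(q_t=1\).  Otherwise
\[
 q_{t-1}\le\frac t{t-1}q_t,
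 \qquad
 1-q_t\le\Bigl(1-\frac{q_t}2\Bigr)\Bigl(1-\frac1t\Bigr)\beta_2,
\]
and induction gives
\[
 \E Z_t=q_t^{1+1/p}+(1-q_t)\beta_2^{-1/2}\E Z_{t-1}
 \le q_t^{1+1/p}+(2-q_t)q_t^{1/p}=2q_t^{1/p}.
\]
The terms \(h_s\) therefore contribute at most
\(4\mu\sum_tq_t^{1/p}\lesssim\mu T/\tau\) to \(\sum_t\E\abs{u_t}\).

By \eqref{eq:impulse}, the terms \(\xi_s\) contribute at most
\[
 2\sum_{s\le T}\E\frac{\abs{\xi_s}}{A_s}
 \le4\sum_{s\le T}\min\left\{q_s,\frac{q_s^{1/p'}}{1+\lambda}\right\}.
\]
Split the sum at \(s_0=\min\{n,(1+\lambda)^p\}\).  For \(s\le s_0\) we have
\(q_s\le4/s\), and these terms total \(O(s_0^{1/p}/(1+\lambda))=O(1)\).  The
others total \(O(1+\log(T/s_0)+T/M)\), and \(n/s_0\le r^p\).  Hence
\begin{equation}
 \sum_{t=1}^T\E\abs{u_t}\lesssim\frac{\mu T}\tau+\frac Tn+\ell.
 \label{eq:damping}
\end{equation}
Since \(1/n\le4b_0/\tau\), the last two terms are \(O(Tb_0\ell/\tau)\).
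Lemma~\ref{lem:scales} finishes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Let \(K\) be a large absolute constant, \(q=1/(KQ)\), and \(b_1=q^{1/p'}/4\).
Take the i.i.d.\ noise
\[
 \xi_t=
 \begin{cases}
  2b_1(1-q)/q,&\text{with probability }q,\\
  -2b_1,&\text{with probability }1-q.
 \end{cases}
\]
It is centered, and \(\E\abs{\xi_t}^p\le2\cdot2^{-p}\le1\).  An outlier gradient
lies in \([0,q^{-1/p}]\), and an ordinary gradient lies in \([-3b_1,-b_1]\).
Write \(u_t=u_t^+-u_t^-\), where \(u_t^+\ge0\) collects the outlier terms of the
numerator and \(u_t^-\ge0\) collects the ordinary terms.

Call an integer \(t\in[T/4,T/2]\) \emph{good} if ordinary gradients carry weight
at least \(1/4\) in the numerator of \(u_t\) and outliers contribute at most
\(a^2\) to \(V_t\).  At a good time, \(A_t\le3b\sqrt n+a+\lambda\le4a\), so
\(u_t^-\ge b_1/(16a)\).  The interval contains at least \(T/8\) integers.  If
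at least half of them are good, then
\(\sum_{t\le T/2}u_t^-\ge Tb_1/(256a)\).  It suffices to show that, with
probability at least \(1/2\), half of these times are good and
\begin{equation}
 \sum_{t\le T}u_t^+\le\frac{Tb_1}{512\,a}.
 \label{eq:outlier-total}
\end{equation}

If \(Q=T\), then with probability at least \(1-1/K\) no outlier occurs.  On this
event \eqref{eq:outlier-total} holds, and every \(t\in[T/4,T/2]\) is good
because \(\sum_{k<t}c_k\ge t/T\).

Otherwise \(Q=\tau^p\ell<T\), so \(n=M\) and \(Q\ge M\ell\).  Put
\(J=\lceil\sqrt KM\ell\rceil\).  The last \(\min\{J,t\}\) draws up to time
\(t\) are all ordinary except with probability \(qJ\le2/\sqrt K\).  Their
weight is at least \(\min\{1-\beta_1^J,t/T\}\ge1/4\).  By
Lemma~\ref{lem:scales}, every outlier is at most
\(K\tau\ell\le4Kr^4a\le Ke^{4\ell}a\).  The expected contribution to \(V_t\) of
outliers of age at least \(J\) is therefore at most
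\[
 qM\beta_2^JK^2e^{8\ell}a^2\le Ke^{(8-\sqrt K)\ell}a^2\le a^2/\sqrt K.
\]
By Markov's inequality, each time fails to be good with probability at most
\(3/\sqrt K\), and more than half fail with probability at most \(6/\sqrt K\).

By \eqref{eq:impulse}, \(\E\sum_tu_t^+\le2qT\), so \(\sum_tu_t^+\le8qT\) with
probability at least \(3/4\).  Since \(b_1/q=(KQ)^{1/p}/4\ge\sqrt K\,a/4\), this
implies \eqref{eq:outlier-total} for large \(K\).  The total failure probability
is at most \(1/4+6/\sqrt K\le1/2\).
\end{proof}

\section{From the directional bounds to optimization}

\subsection{Hard instance}

For \(\mu,W>0\), define the corridor
\begin{equation}
 \psi(z)=\int_{-\infty}^z\Bigl(\mu-\tfrac14(\abs v-W)_+\Bigr)_+\,dv,
 \qquad
 H=\sup\psi=2\mu W+4\mu^2.
 \label{eq:corridor}
\end{equation}
Its derivative is \(\frac14\)-Lipschitz, takes values in \([0,\mu]\), and equals
\(\mu\) on \([-W,W]\).  The corridor alone is an admissible objective when
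\(H\le1\).  A taller corridor is switched on by a second coordinate.  Let
\(\chi(y)=\int_{-\infty}^y(2-\abs{4v-2})_+\,dv\), which rises from \(0\) to
\(1\) on \([0,1]\), and put
\begin{equation}
 f(y,z)=\chi(y/P)\,\psi(z).
 \label{eq:product}
\end{equation}
Suppose that \(\mu\le1/2\) and \(1<H\le b_1P/16\).  Then \(P>16\) and
\(\abs{\partial_yf}\le2H/P\le b_1\).  Almost everywhere,
\[
 \abs{\partial_{yy}f}\le\frac{4H}{P^2}\le\frac1{64},\qquad
 \abs{\partial_{yz}f}\le\frac{2\mu}P\le\frac1{16},\qquad
 \abs{\partial_{zz}f}\le\frac14.
\]
So \(\nabla f\) is \(1\)-Lipschitz.  We start at the origin, which is a global
minimizer of \eqref{eq:product}.  Any further coordinates receive zero
gradients.

\subsection{Lower bound for every stepsize}

\begin{theorem}[Stationarity floor]
\label{thm:floor}
For all \(0\le\beta_1\le\beta_2<1\), \(\eps\ge0\), and \(\eta>0\), there is an
instance with independent additive noise on which
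\[
 S_T\gtrsim\min\bigl\{1,\ \cB+(\gamma T)^{-1/2}\bigr\}.
\]
In particular, \(\cR\gtrsim\min\{1,\cB\}\).
\end{theorem}

\begin{proof}
For a small constant \(\kappa\in(0,1/2]\), set
\[
 \nu=\max\{\cB,(\gamma T)^{-1/2}\},\quad
 \mu=\kappa\min\{1,\nu\},\quad
 W=4C_0\gamma T(\mu+\cB),\quad
 P=\frac{\alpha Tb_1}{512\,a}.
\]
Then \(H\lesssim\kappa\max\{1,\gamma T\cB^2\}\), while
\(\gamma T\cB^2=\alpha Tb^2/a\asymp b_1P\).  Choose \(\kappa=\kappa(p)\) so that
\(H\le\max\{1,b_1P/16\}\).  Use the objective \(\psi(z)\) if \(H\le1\), and
\eqref{eq:product} otherwise.  Give the \(z\)-coordinate the damping noise and
the \(y\)-coordinate an independent climbing noise.

In both cases \(\abs{\partial_zf}\le\mu\).  By Theorem~\ref{thm:direction}(a)
and Markov's inequality, with probability at least \(3/4\) we have
\(\abs{z_t}\le W\) for all \(t\le T\).  If \(H\le1\), this gives
\(S_T\ge3\mu/4\).  If \(H>1\), Theorem~\ref{thm:direction}(b) shows that, with
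probability at least \(1/2\), \(y_{t+1}\ge P\) for all \(T/2\le t\le T\).  Both
events hold with probability at least \(1/4\), and then \(\partial_zf=\mu\) at
\(T/4\) or more of the query points.  Hence \(S_T\ge\mu/16\).
\end{proof}

\begin{remark}
The damping bound also extends the small-step theorem of \cite{kim} on its own
convex objective, with time-dependent noise and different constants.  Let
\(p=2\), \(M\ge2\), \(M\log M\le T\), and \(\mu=\frac12M^{-1/2}\).  With
\(\lambda=0\), \eqref{eq:damping} gives \(\sum_t\E\abs{u_t}\lesssim T/M\).
Nonnegative offsets only shorten the updates.  For any predictable
\(\eps_t\ge0\) and \(0\le\eta_t\le\kappa M/T\), the expected path length is
therefore \(O(\kappa\sqrt M)\).  Take \(f'(x)=\min\{\mu,(x+\mu)_+\}\) and
\(x_1=\sqrt M\).  For small \(\kappa\), Markov's inequality gives
\(S_T\ge\frac14M^{-1/2}\).  The conditions \(M^{3/2}\le T\) and \(\beta_1=0\)
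are thus relaxed to \(M\log M\le T\) and \(\beta_1\le\beta_2\).
\end{remark}

\subsection{A periodic instance for large steps}
\label{sec:periodic}

The term \((\gamma T)^{-1/2}\) penalizes small steps.  Large steps have a
different cost: one outlier can carry the iterate over a barrier, back to the
top of a corridor.  In this subsection and the next section we fix
\(\theta\in(0,1)\) and assume
\begin{equation}
 2\le M\le T,\qquad \beta_1\le\theta\beta_2^2.
 \label{eq:regime}
\end{equation}
Then \(n=M\) and \(c_0\ge1-\theta\).  Constants may now depend on \(p\), \(d\),
and \(\theta\).

\begin{proposition}[Variance term]
\label{prop:variance}
Under \eqref{eq:regime}, \(\cR\gtrsim\cV\) for every \(\eps\ge0\).
\end{proposition}

\begin{proof}
Fix \(\eta\).  We choose a small constant \(\kappa\), and then a large constant
\(K\ge1/\kappa\).  Note that \(\cV\le1\).  By Theorem~\ref{thm:floor} and
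Lemma~\ref{lem:scales}, we may assume that \(\gamma T\cV^2\ge1\) and
\(\cV\ge Kb_0\).  Set
\[
 \mu=\kappa\cV,\qquad
 N=\lceil\Gamma^p\rceil,\qquad
 \delta=\gamma\Gamma,\qquad
 w=\frac{1-\theta}7\,\delta,\qquad
 W=2^{11}\gamma\mu N.
\]
Then \(\max\{M,K\}\le N\le T\).  Since \(\cV^2\le\gamma T\cV^4=\delta b_0\),
\begin{equation}
 b_0\le\mu,\qquad
 \mu^2\le\kappa^2\delta b_0,\qquad
 \mu\le\kappa^2\delta,\qquad
 \delta\le\gamma b_0N,\qquad
 \mu W\lesssim\kappa^2\delta^2.
 \label{eq:periodic-scales}
\end{equation}
For large \(K\) we also have \(\Gamma\theta^N\le\Gamma/N\le\mu\).

\emph{Objective.}
We use one coordinate.  Divide a period \([0,3w+W]\) into a \emph{waiting zone}
\([0,w]\), a \emph{barrier} \((w,2w)\), a \emph{corridor} \([2w,2w+W]\), and a
final \emph{ramp} of length \(w\).  Let \(f'=-b_0/2\) on the waiting zone and
\(f'=-\mu\) on the corridor, and interpolate linearly and periodically.  For
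small \(\kappa\), \eqref{eq:periodic-scales} shows that the interpolation slopes
are at most \(1/4\) in magnitude and that the integral over a period lies in
\([-w^2/8,0)\).  Add to \(f'\) a triangular bump with slopes \(\pm1/2\),
starting at \(w\), that makes this integral zero.  The bump fits inside the
barrier.

Now \(f\) is periodic and \(f'\) is \(1\)-Lipschitz.  In each period, \(f'\) is
positive on a single interval, whose left endpoint minimizes \(f\).  Between
\(w\) and that endpoint, \(f'\) rises from \(-b_0/2\) with slope at least
\(1/4\).  We start at \(x_1=w\), so the gap is at most \(b_0^2/2\le1\).

\emph{Oracle.}
Outside the waiting zones, return \(f'\) exactly.  Inside them, use a Bernoulli
oracle as in \cite{arjevani}: return \(-\Gamma\) with probability
\(q=1/(2\Gamma^p)\), and zero otherwise.  We call the first outcome a
\emph{kick}.  The mean is \(-b_0/2\), and the centered \(p\)-th moment is at
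most \(2q\Gamma^p=1\).

\emph{Trajectory.}
We show by induction on time that no query lies in a barrier and that kicks are
more than \(N\) steps apart.  While this holds, all gradients are nonpositive,
and
\[
 V_t\le\frac{\Gamma^2}{1-\beta_2^N}+\mu^2M\le3\Gamma^2,
 \qquad A_t\le3\tau.
\]
Moreover, all terms in the numerator of \(u_t\), except a kick of age less than
\(N\), total at most \(\mu+\Gamma\theta^N\le2\mu\) in magnitude.  After a kick
at time \(s\), we have \(A_s\ge\Gamma+\lambda\ge\tau\) and
\begin{equation}
 A_{s+k}\ge\beta_2^{k/2}\Gamma+\lambda\ge2^{-1-8k/N}\tau.
 \label{eq:after-kick}
\end{equation}
The last inequality is clear if \(\lambda\ge\tau/2\).  Otherwise it follows from
\(\Gamma\ge\tau/2\), \(N\le8M\), and \(\beta_2^M\ge1/4\).

The step at time \(s\) has length at least \((1-\theta)\delta/3>2w\), so it
clears the barrier.  By \eqref{eq:impulse} and \eqref{eq:after-kick}, the steps
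at times \(s,\ldots,s+N-1\) have total length at most
\(2\delta+2^{10}\gamma\mu N\le W\).  Hence the next \(N\) queries lie in the
corridor.

Each step from the corridor has length at least \((1-\theta)\gamma\mu/3\), and
each step from the ramp has length at least \((1-\theta)\gamma b_0/6\).  The
iterate therefore reaches the next period within \(C_1N\) steps of the kick,
where \(C_1=C_1(\theta)\).  By \eqref{eq:after-kick}, the step that enters this
period has length at most \(C_2\gamma\mu\), where \(C_2=C_2(\theta)\).  While
the oracle returns zero, each step is at most
\(\beta_1/\sqrt{\beta_2}\le\theta\) times the previous one.  For small
\(\kappa\) we have \(C_2\gamma\mu/(1-\theta)\le w\), because
\(\mu\le\kappa\Gamma\).  So the iterate stays in the waiting zone until the next
kick.  This closes the induction.

\emph{Counting.}
Let \(F\) and \(G\) count the kicks and the waiting-zone queries up to time
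\(\lfloor T/2\rfloor\).  Then \(\lfloor T/2\rfloor\le G+C_1NF\) and
\(\E F=q\,\E G\ge\E G/(2N)\).  Thus \(\E F\gtrsim T/N\).  Each of these kicks is
followed by at least \(N/2\) corridor queries within the horizon, and these sets
of queries are disjoint.  Therefore \(S_T\gtrsim\mu\).
\end{proof}

\section{Matching upper bound}

We now show that \(\cB\) and \(\cV\) account for the whole rate.  The
initialization transient is measured by
\[
 \Lambda=
 \begin{cases}
  1+\dfrac MT\log\Bigl(2+\dfrac T\eps\Bigr),&0<\lambda<M^{1/p},\\[2mm]
  1,&\lambda\ge M^{1/p}.
 \end{cases}
\]
It is bounded, for instance, when \(M\lesssim T/\log T\) and
\(\eps\ge T^{-O(1)}\).

\begin{theorem}[Worst-case rate of Adam]
\label{thm:sharp}
Assume \eqref{eq:regime} and \(0<\eps\sqrt M\le T^{1/p}\).  For \(1<p<2\),
\begin{equation}
 \min\{1,\cB+\cV\}\ \lesssim\ \cR\ \lesssim\
 \min\bigl\{1,\sqrt\Lambda\,(\cB+\cV)\bigr\}.
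 \label{eq:sharp}
\end{equation}
For \(p=2\), the lower bound is unchanged, and the upper bound holds with
\(\ell\) replaced by \(1\) in \eqref{eq:scales}.
\end{theorem}

The two sides agree up to constants when \(p<2\) and \(\Lambda=O(1)\).  We do
not close the gap \(\sqrt\Lambda\) in general, nor the further gap of at most
\(\sqrt\ell\) at \(p=2\).

The logarithm in \(Q\) comes from Step~2 below.  An outlier that meets a small
denominator raises \(\log A_t\) by order \(\ell\), and \(\log A_t\) falls by
only \(O(1/M)\) per step.  Such outliers can occur only once per \(M\ell\)
steps on average.

\begin{proof}
The lower bound is Theorem~\ref{thm:floor} together with
Proposition~\ref{prop:variance}.  Since \(\norm{\nabla f(x_1)}_2\le\sqrt2\) and
\(\abs{u_{t,i}}\le2\), letting \(\eta\to0\) shows that \(\cR\lesssim1\).

For the remaining bound, note that \(\tau\le2T^{1/p}\), so
\(\Gamma\asymp\tau\).  Choose \(\eta\) so that
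\[
 \alpha=\tau^{p/2}/\sqrt T\le2.
\]
Then \(\norm{h_t}_2\lesssim T\) deterministically, and all expectations below
are finite.  If \(p=2\), read \(\ell=1\) from here on.  We suppress coordinate
indices and write \(\av X=(Td)^{-1}\sum_{t\le T}\sum_{i\le d}\E X_{t,i}\).

\emph{Step 1: descent.}
For \(k\ge0\), define the predictable quantities
\[
 D_{s,k}=\Bigl(\beta_2^{k+1}V_{s-1}+h_s^2\sum_{j=0}^k\beta_2^j\Bigr)^{1/2}+a,
 \qquad
 \pi_s=\E_{s-1}U_s^2,
 \qquad
 \rho_s=\E_{s-1}\abs{U_s\xi_s}.
\]
Put \(D_s=D_{s,0}\), \(\zeta=\av{h^2/D}\), and \(\bar\pi=\av{U^2}\).  We claim
that
\begin{equation}
 \zeta\lesssim\frac1{\alpha T}+\alpha\bar\pi
 +\frac{(1+b^2M)\bar\pi}a+\av{\rho^2/D}.
 \label{eq:descent}
\end{equation}
Smoothness and the bound on the gap give
\begin{equation}
 \sum_{i}\sum_{s=1}^T\sum_{k=0}^{T-s}c_k\frac{h_{s+k}g_s}{A_{s+k}}
 =\sum_{t=1}^Th_t\cdot u_t
 \le\frac1\alpha+2\alpha\sum_{t=1}^T\norm{U_t}_2^2.
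 \label{eq:smooth}
\end{equation}
Let \(e_{s,k}=\sum_{j=1}^k\abs{h_{s+j}-h_s}\).  The Euclidean triangle
inequality gives
\[
 \abs{A_{s+k}-D_{s,k}}\le b\sqrt M+\sum_{j=0}^k\abs{\xi_{s+j}}+e_{s,k}.
\]
Since \(\abs{g_s}/A_{s+k}\le\beta_2^{-k/2}\abs{U_s}\) and
\(\abs{h_s}\le D_{s,k}\), it follows that
\begin{equation}
 \frac{h_{s+k}g_s}{A_{s+k}}
 \ge\frac{h_sg_s}{D_{s,k}}
 -\beta_2^{-k/2}\frac{\abs{h_sU_s}}{D_{s,k}}
 \Bigl(b\sqrt M+\sum_{j=0}^k\abs{\xi_{s+j}}\Bigr)
 -2\beta_2^{-k/2}\abs{U_s}e_{s,k}.
 \label{eq:replace}
\end{equation}
For \(j\ge1\) we have \(\E_{s-1}\abs{U_s\xi_{s+j}}\le\sqrt{\pi_s}\).  By Young's
inequality and \(D_{s,k}\ge\beta_2^{k/2}D_s\), the first two terms on the right
of \eqref{eq:replace} have conditional mean at least
\[
 \frac{h_s^2}{2D_{s,k}}
 -\beta_2^{-3k/2}\,\frac{(b\sqrt M+k)^2\pi_s+\rho_s^2}{D_s}.
\]
For the last term, \(\norm{h_{t+1}-h_t}_2\le\alpha\norm{u_t}_2\) and
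Cauchy--Schwarz give
\[
 \sum_i\sum_{s\le T-k}\abs{U_s}e_{s,k}\le2\alpha k^2\sum_{t\le T}\norm{U_t}_2^2.
\]
Insert these bounds into \eqref{eq:smooth}.  The error terms are summable in
\(k\), because \(c_k\beta_2^{-3k/2}\le\theta^k\).  Keeping only \(k=0\) among
the positive terms and using \(D_s\ge a\) proves \eqref{eq:descent}.

Since \(\abs{U_s}\le1\) and \(p'\ge2\), H\"older's and Jensen's inequalities
also give
\begin{equation}
 \rho_s\le\pi_s^{1/p'},\qquad \av{\rho^2}\le\bar\pi^{2/p'}.
 \label{eq:holder}
\end{equation}
The next two steps prove
\begin{equation}
 \tau\zeta\lesssim\Lambda(\cB^2+\cV^2).
 \label{eq:zeta}
\end{equation}

\emph{Step 2: the case \(\lambda<M^{1/p}\).}
Here \(\tau^p\asymp M\) and \(b\gtrsim(M\ell)^{-1/p'}\).  Define
\[
 I_t=\log\frac{V_t+\lambda^2}{\beta_2V_{t-1}+\lambda^2}
 \ge\frac{g_t^2}{V_t+\lambda^2}\ge U_t^2.
\]
Telescoping gives
\(\sum_{t\le T}I_t\le T\log(1/\beta_2)+2\log(1+\sqrt{V_T}/\lambda)\).  We have
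\(\E\sqrt{V_T}\le\sum_t\E\abs{g_t}\lesssim T^2\), \(\lambda\ge\eps\), and
\(\eps\le\sqrt T\).  Jensen's inequality therefore yields
\begin{equation}
 \bar\pi\le\av I\lesssim\Lambda/M.
 \label{eq:potential}
\end{equation}
Also \(b^2M\gtrsim1\): for \(p<2\) use \(\ell\le1+\log M\), and for \(p=2\) use
\(\ell=1\).  The first three terms of \eqref{eq:descent} are thus
\(O\bigl(\Lambda(\tau^{-p/2}T^{-1/2}+b^2/a)\bigr)\).  To obtain
\eqref{eq:zeta}, it remains to show that
\begin{equation}
 \av{\rho^2/D}\lesssim\Lambda b^2/a.
 \label{eq:bias}
\end{equation}

By \eqref{eq:holder} and \eqref{eq:potential},
\(\av{\rho^2}\lesssim\Lambda\ell b^2\).  This proves \eqref{eq:bias} when
\(\ell\) is bounded, and in general it handles the terms with
\(D_s\ge a\ell\).  We may therefore assume that \(p<2\) and that \(r\) exceeds a
large constant, and work on the predictable event \(\{D_s<a\ell\}\).

Put \(z=\tau r^{-1/4}\).  By Lemma~\ref{lem:scales},
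\(D_s\le2\tau\ell r^{-1/2}\le zr^{-1/8}\le z/2\).  Hence \(\abs{h_s}\le z/2\)
and \(\beta_2V_{s-1}+\lambda^2\le z^2r^{-1/4}\).  If \(\abs{\xi_s}>z\), then
\(\abs{g_s}\ge z/2\) and \(I_s\ge\log(r^{1/4}/4)\gtrsim\ell\).  So
\(\Prb_{s-1}(\abs{\xi_s}>z)\lesssim\E_{s-1}I_s/\ell\).  Split \(\rho_s\) at
\(\abs{\xi_s}=z\), using Cauchy--Schwarz below this level and H\"older above it:
\[
 \rho_s^2\lesssim z^{2-p}\pi_s+\bigl(\E_{s-1}I_s/\ell\bigr)^{2/p'}.
\]
By \eqref{eq:potential} and Jensen's inequality, the average of the right side
is at most a constant times
\[
 \Lambda M^{-2/p'}r^{-(2-p)/4}+\Lambda(M\ell)^{-2/p'}\lesssim\Lambda b^2.
\]
Since \(D_s\ge a\), this proves \eqref{eq:bias}.

\emph{Step 3: the case \(\lambda\ge M^{1/p}\).}
Here \(\lambda\le a\le\tau\le2\lambda\), \(\cB\asymp b\asymp\tau^{1-p}\), and
\(1+b^2M\lesssim\tau^{2-p}\).  We may assume that \(\tau\) exceeds a large
constant.  Otherwise \(\cB\gtrsim1\), and the theorem follows from
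\(\cR\lesssim1\).

If \(\abs{\xi_t}\le\abs{h_t}/2\), then \(A_t\ge D_t/2\) and
\(U_t^2\le9h_t^2/(\lambda D_t)\).  Otherwise
\(U_t^2\le\min\{1,9\xi_t^2/\lambda^2\}\le9\abs{\xi_t}^p/\lambda^p\).  Thus
\(\bar\pi\lesssim\tau^{-p}+\zeta/\tau\).  Applying \(y^{2/p'}\le1+y\) to
\(y=\tau^p\bar\pi\) in \eqref{eq:holder} gives
\(\av{\rho^2}\le\tau^{2-2p}+\tau^{2-p}\bar\pi\).  So \eqref{eq:descent} becomes
\[
 \zeta\lesssim\frac1{\alpha T}+\tau^{1-2p}
 +(\alpha+\tau^{1-p})\Bigl(\tau^{-p}+\frac\zeta\tau\Bigr).
\]
As \(\alpha+\tau^{1-p}\le3\) and \(\tau\) is large, the multiple of \(\zeta\) on
the right can be absorbed.  This gives \eqref{eq:zeta}.

\emph{Step 4: removing the denominator.}
Let \(Y_t=\bigl(\tau^2+\sum_{s\le t}\beta_2^{t-s}(h_s^2+\xi_s^2)\bigr)^{1/2}\).
Then \(D_t\le3Y_t\), and \(Y_t\ge\beta_2^{(t-s)/2}Y_s\) for \(s\le t\).  Writing
\(Y_t=Y_t^2/Y_t\), we get
\[
 Y_t\le\sum_{s\le t}\beta_2^{(t-s)/2}\frac{h_s^2}{Y_s}
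 +\tau+\Bigl(\sum_{s\le t}\beta_2^{t-s}\xi_s^2\Bigr)^{1/2}.
\]
Because \(\norm\cdot_2\le\norm\cdot_p\), the last term has mean at most
\((\sum_k\beta_2^{kp/2})^{1/p}\le(2M)^{1/p}\).  Hence
\(\av D\lesssim M\zeta+\tau\).  By Cauchy--Schwarz and \(M\le\tau^2\),
\[
 (S_T/d)^2\le\zeta\av D\lesssim\tau\zeta+(\tau\zeta)^2.
\]
If \(\Lambda(\cB^2+\cV^2)\le1\), the upper bound follows from \eqref{eq:zeta}.
Otherwise it follows from \(\cR\lesssim1\).
\end{proof}

\section{Horizon-dependent rates}

We first return to finite variance, the setting of \cite{kim}.  Once the
stepsize is optimized, \(M^{-1/2}\) is the floor for an offset equal to the
noise level.  For a small offset the exponent is \(1/4\).

\begin{corollary}[Finite variance]
\label{cor:variance}
Let \(p=2\) and \(2\le M\le T\).
\begin{enumerate}
\item[(i)] If \(0\le\eps\le(M\log M)^{-1/2}\), then
\(\cR\gtrsim(M\log M)^{-1/4}\) for every \(\beta_1\le\beta_2\).  If also
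\(\eps>0\) and \eqref{eq:regime} holds, then
\(\cR\lesssim\sqrt\Lambda\,(M^{-1/4}+T^{-1/4})\).
\item[(ii)] If \(1\le\eps\le\sqrt{T/M}\) and \eqref{eq:regime} holds, then
\(\cR\asymp\eps^{-1}M^{-1/2}+T^{-1/4}\).
\end{enumerate}
\end{corollary}

\begin{proof}
Here \(\cV=T^{-1/4}\).  In (i), \(\tau\asymp\sqrt M\) and
\(b\gtrsim(M\log M)^{-1/2}\ge\eps\), so \(a\asymp b\sqrt M\) and
\(\cB^2\asymp b\).  With \(\ell\) replaced by \(1\), we have
\(b\asymp M^{-1/2}\).  In (ii), \(\ell\asymp1\), \(\Lambda=1\), and
\(\cB\asymp1/\lambda\).  Apply Theorems~\ref{thm:floor} and~\ref{thm:sharp}.
\end{proof}

For \(p<2\) we can optimize the memory or the offset.  Let \(\cR^*(\eps)\) be
the infimum of \(\cR\) over all \((\beta_1,\beta_2)\) satisfying
\eqref{eq:regime}.

\begin{corollary}[Best memory and best offset]
\label{cor:best}
Let \(1<p<2\) and let \(T\) be large.
\begin{enumerate}
\item[(i)] \emph{Small offset.}  If \(T^{-K}\le\eps\le T^{-(p-1)/p}\) for a
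fixed \(K\), then
\[
 \cR^*(\eps)\asymp
 \begin{cases}
  1,&p<4/3,\\
  T^{-\frac{3p-4}{4p}}(\log T)^{-\frac{2-p}{4p}},&p\ge4/3.
 \end{cases}
\]
This order is attained at \(M=T/\log T\).
\item[(ii)] \emph{Fixed offset.}  If \(\eps\in(0,1]\) is fixed, then
\[
 \cR^*(\eps)\asymp
 \begin{cases}
  1,&p<6/5,\\
  T^{-\frac{5p-6}{4p}}(\log T)^{-\frac{2-p}{4p}},&6/5\le p\le4/3,\\
  T^{-\frac{5p-6}{16(p-1)}}(\log T)^{-\frac{2-p}{4p}},&p\ge4/3.
 \end{cases}
\]
This order is attained at \(M=\min\{T,T^{p'/4}\}/\log T\).
\item[(iii)] \emph{Tuned offset.}  For every \((\beta_1,\beta_2)\) satisfying
\eqref{eq:regime},
\[
 \inf_{\eps\ge0}\cR\asymp
 T^{-\frac{p-1}{3p-2}}+M^{\frac{2-p}{4p}}T^{-\frac14}.
\]
\end{enumerate}
The constants may depend on \(K\) in (i) and on \(\eps\) in (ii).
\end{corollary}

\begin{proof}
Put \(\omega=(2-p)/(2p)\).  For \(\eps\le1\) we have \(\tau\asymp M^{1/p}\),
\(\ell\asymp\log M\), and \(Q\asymp\min\{T,M\log M\}\).  Hence
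\begin{equation}
 \cB^2+\cV^2\asymp M^\omega\Bigl(\frac{b^2}{b+\eps}+T^{-1/2}\Bigr).
 \label{eq:simple}
\end{equation}
Moreover \(2\le Q\le T\) and \(M\gtrsim Q/\log Q\).  For the values of \(M\)
named in (i) and (ii), we have \(M\asymp Q/\log Q\) and \(\Lambda=O(1)\).  By
Theorem~\ref{thm:sharp}, it suffices to minimize \eqref{eq:simple} over \(Q\)
with \(M\) replaced by \(Q/\log Q\).

In (i), \(b\ge\max\{\eps,T^{-1/2}\}\), and the expression has order
\(Q^{(4-3p)/(2p)}(\log Q)^{-\omega}\).  It is bounded below if \(p<4/3\), and
it decreases in \(Q\) otherwise.

In (ii), the expression has order
\(Q^{(6-5p)/(2p)}(\log Q)^{-\omega}+(Q/\log Q)^\omega T^{-1/2}\).  The first
term is bounded below if \(p<6/5\) and decreases otherwise.  The second
increases, up to a constant factor.  They are equal at \(Q=T^{p'/4}\), so for
\(p\ge6/5\) the minimum has the order of the value at
\(Q=\min\{T,T^{p'/4}\}\).

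For (iii), Theorem~\ref{thm:floor}, Proposition~\ref{prop:variance}, and
Lemma~\ref{lem:scales} give
\(\cR\gtrsim\Gamma^{1-p}+(\Gamma^{2-p}/T)^{1/4}\) with \(\Gamma\ge M^{1/p}\).
The two terms balance at \(\Gamma=T^{1/(3p-2)}\), which proves the lower bound.
For the upper bound, apply Theorem~\ref{thm:sharp} with
\(\lambda=\max\{M^{1/p},T^{1/(3p-2)}\}\).
\end{proof}

At the two thresholds the rates are \((\log T)^{-1/8}\) in (i) and
\((\log T)^{-1/6}\) in (ii).  In both cases \(M=T\) gives \(\cB\asymp1\), so
shortening the memory by a logarithmic factor restores convergence.  For
\(4/3<p<2\), the exponent in (ii) is strictly larger than the exponent
\((p-1)/(2p)\) obtained at \(M=T\).

Part (iii) needs an offset matched to the noise level.  One offset cannot match
coordinates of very different scales, and in high dimension the lower bound of
(i) holds for every \(\eps\).  We state this in the model of \cite{yu}.  Given
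positive vectors \(\mathbf L,\boldsymbol\sigma\in\R^d\), an
\((\mathbf L,\boldsymbol\sigma)\)-instance has gap at most one and
conditionally centered noise, and satisfies
\[
 \sum_i\frac{(\partial_if(x)-\partial_if(x'))^2}{L_i}\le\sum_iL_i(x_i-x_i')^2,
 \qquad
 \E_{t-1}\abs{\xi_{t,i}}^p\le\sigma_i^p.
\]

\begin{corollary}[Shared offset in high dimension]
\label{cor:shared}
Let \(1<p<2\) and \(T\ge8\).  There are a dimension \(d\) and vectors with
\(\norm{\mathbf L}_1=\norm{\boldsymbol\sigma}_1=4\) such that, for all
\(\eta>0\), \(\eps\ge0\), and \(0\le\beta_1\le\beta_2<1\), some
\((\mathbf L,\boldsymbol\sigma)\)-instance has
\[
 S_T\ge c_p\min\Bigl\{1,\ T^{-\frac{3p-4}{4p}}(\log T)^{-\frac{2-p}{4p}}\Bigr\},
\]
where \(c_p>0\) depends only on \(p\).
\end{corollary}

\appendix

\section{Shared offset}

\begin{proof}[Proof of Corollary~\ref{cor:shared}]
Take \(k=4T^4\), \(d=2+2k\), and
\(\mathbf L=\boldsymbol\sigma=(1,1,1/k,\ldots,1/k)\).  A two-dimensional
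instance \(f\) embeds in two ways.  The first uses the first two coordinates.
The second splits the remaining coordinates into two groups of size \(k\), uses
the objective \(f(\bar y,\bar z)\) of the group means, and gives each coordinate
\(1/k\) times the noise of its group.  Both are
\((\mathbf L,\boldsymbol\sigma)\)-instances, the second by Jensen's inequality,
and both preserve \(\norm{\nabla f}_1\).  In the second embedding, the
coordinates within a group stay equal and follow two-dimensional Adam with
offset \(k\eps\).

If \(\lambda\le T^{-1/2}\), use the first embedding.  Then \(a\le2b\sqrt n\) and
\(n\le Q\lesssim n(1+\log n)\).  With \(\omega=(2-p)/(2p)\),
\[
 \cB^2\ge\tfrac12n^\omega b\gtrsim Q^{(4-3p)/(2p)}(1+\log Q)^{-\omega}.
\]
Since \(1\le Q\le T\), Theorem~\ref{thm:floor} gives the claim.

If \(\alpha\le k\lambda/T\), use the second embedding.  For the offset
\(k\eps\) we have \(\gamma\le\alpha/(k\lambda)\le1/T\), and
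Theorem~\ref{thm:floor} gives \(S_T\gtrsim1\).

In the remaining case, \(\alpha/(1+\lambda)\ge k/(2T^{3/2})\ge2T^2\).  Use the
noiseless objective \(x^2/2\) in the first coordinate, started at \(1\).  As
\(c_0\ge1/T\), the first step has length \(\alpha c_0/(1+\lambda)\ge2T\).  The
second gradient then has magnitude at least \(T\), so \(S_T\ge1\).
\end{proof}

\end{document}
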